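# How many Minkowski functionals does a confidence set for a multivariate mode need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Paul and Kuchibhotla (2025) obtain finite sample valid confidence sets for the mode of a star-unimodal density on $\mathbb R^d$ by reducing the data to one dimension with a Minkowski functional. They leave the width of these sets open. We determine what the reduction can achieve when $d\ge2$, the functionals are fixed in advance, and the univariate procedure is arbitrary.

Consider compactly supported densities with a peak of known order $\beta\ge1$ whose level sets are convex and have the shape of a convex body $K$ up to a factor $\kappa$. The optimal width is of order $n^{-1/(2\beta+d)}$. We show that the number of functionals needed to attain it is exactly an illumination number of $K$. For $\kappa=1$ this is the classical illumination number, which is $d+1$ for a ball and $2^d$ for a cube. With fewer functionals of bounded star-shaped neighbourhoods of the origin, the worst-case width does not shrink at all.

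In contrast, for every $\ell(n)\to\infty$ we construct one unbounded star-shaped set that attains the optimal rate up to the factor $\ell(n)$. No single set attains it exactly. For smooth nondegenerate peaks with convex level sets and a logarithmic moment, such as the Gaussian, the same results hold with critical number $d+1$.

## 1 Introduction and Motivation

A density $f$ on $\mathbb R^d$ is *star-unimodal* about $\theta$ if $s\mapsto f(\theta+su)$ is non-increasing on $(0,\infty)$ for every unit vector $u$. This is the case $\gamma=d$ of the $\gamma$-unimodality of Olshen and Savage (1970). If $f$ falls away from its mode $\theta_0$ like $|x-\theta_0|^\beta$, the minimax rate for estimating $\theta_0$ from $n$ independent observations is
$$r_n=n^{-1/(2\beta+d)};$$
see Arias-Castro, Qiao and Zheng (2022).

On the line, unimodality alone permits finite sample inference. Lanke (1974) and Edelman (1990) gave intervals that do not shrink. The methods of Hengartner and Stark (1995) and Dümbgen and Walther (2008) make finite sample statements about the shape of a density. Paul and Kuchibhotla (2025) give an interval of width $r_n$ up to a logarithmic factor, and Wang and Ramdas (2026) develop e-values and confidence sequences for univariate modes. In higher dimensions, Eckle et al. (2018) locate modes by testing monotonicity on many wedges around a candidate point.

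Paul and Kuchibhotla propose a more economical route to higher dimensions. Let $\pi_S$ be the Minkowski functional of a star-shaped set $S$, a tool used earlier for confidence sets by DasGupta, Ghosh and Zen (1995). If $X$ is star-unimodal about $\theta$, then $\pi_S(X-\theta)^d$ is unimodal about $0$. Their method (M4) retains $\theta$ when a univariate confidence set computed from the transformed sample contains $0$. They use the Euclidean ball and note that any $S$ is valid (their Remark 4). They warn that univariate optimality need not carry over (Remark 5), and they ask for an analysis of the width (Section 4).

To our knowledge, it was not known whether any choice of $S$ makes (M4) shrink at an ordinary bounded peak. We answer this question, and the more general one in which several functionals are combined.

### 1.1 Contributions and Organization

Call $S$ *regular* if it is bounded and contains a ball around the origin. We work with two kinds of peaks. Assumption 1 below describes compactly supported peaks of approximate shape $K$; their critical number is the illumination number $I_\kappa(K)$. Assumption 2 describes smooth peaks; their critical number is $d+1$.

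1. For $\beta\ge1$, if the number of functionals is below the critical number and their sets are regular, the confidence set fails to shrink at some density of the class. This holds for every univariate algorithm. Without regularity, the width still fails to be $O_P(r_n)$ uniformly.
2. The critical number of convex regular sets attains $r_n$ with no logarithmic loss, when $\beta$ is known.
3. For every $\ell(n)\to\infty$, one irregular set makes (M4) attain $\ell(n)r_n$, again for known $\beta$. By the first result, this cannot be improved to $r_n$.
4. One irregular set characterizes star-unimodality for all continuous densities with a logarithmic moment.

The lower bounds concern functionals that depend on neither the data nor the candidate point.

**Organization.** Section 2 states the results and explains the ideas behind them. Section 3 works out examples, and Section 4 lists open questions. The longer proofs are in the appendix.

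## 2 Methods

Throughout, $d\ge2$, $0<\alpha<1/2$, and $X_1,\dots,X_n$ are independent with density $f$. We write $B(x,t)$ for a closed Euclidean ball, $\omega$ for the volume of $B(0,1)$, and $\sigma$ for the uniform probability on the unit sphere $\mathbb S$.

A confidence set is *valid* if it contains $\theta$ with probability at least $1-\alpha$ whenever $f$ is star-unimodal about $\theta$. Width means Euclidean diameter. If the width is not measurable, lower bounds refer to inner probability and $O_P$ statements to outer probability.

A *gauge* is the Minkowski functional of a set
$$S=\{su:u\in\mathbb S,\ 0\le s\le\rho(u)\},$$
where the radial function $\rho:\mathbb S\to(0,\infty)$ is Borel. Thus $\pi_S(su)=s/\rho(u)$. The gauge is regular when $\rho$ is bounded away from $0$ and $\infty$. In polar coordinates $dx=\omega\,d(s^d)\,\sigma(du)$, so $Y=\pi_S(X-\theta)^d$ has density
$$p_\theta(y)=\omega\int_{\mathbb S}\rho(u)^d f\big(\theta+y^{1/d}\rho(u)u\big)\,\sigma(du),\qquad y>0.\tag{1}$$

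A *univariate algorithm of level $\alpha$* returns a set that contains $0$ with probability at least $1-\alpha$ for samples from any non-increasing density on $(0,\infty)$. Requiring this only for strictly decreasing densities is equivalent, by approximation in total variation.

Given sets $S_1,\dots,S_k$ and algorithms $\mathcal A_j$ whose levels $\alpha_j$ sum to at most $\alpha$, the *$k$-gauge confidence set* is
$$\widehat{\mathrm{CS}}_{n,\alpha}=\Big\{\theta:\ 0\in\mathcal A_j\big(\{\pi_{S_j}(X_i-\theta)^d\}_{i=1}^n\big)\text{ for all }j\le k\Big\}.\tag{2}$$
It is valid by (1). The case $k=1$ is (M4) with $\gamma=d$.

Let $K$ be a compact convex set with $0$ in its interior, and write $\|\cdot\|_K$ for its Minkowski functional. Let $\kappa\ge1$ and $\beta>0$.

**Assumption 1 (peak of shape $K$).** The density $f$ has convex upper level sets, and for all $x$,
$$\big(1-\kappa^\beta\|x\|_K^\beta\big)_+\le\frac{f(\theta_0+x)}{f(\theta_0)}\le\big(1-\|x\|_K^\beta\big)_+ .$$
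The class of these densities, with $\theta_0$ arbitrary, is denoted by $\mathcal F=\mathcal F(K,\kappa,\beta)$.

When $K$ is a ball, this is the two-sided power condition of Paul and Kuchibhotla, imposed on the whole support.

**Assumption 2 (smooth peak).** The density $f$ is twice continuously differentiable and has convex upper level sets. Its gradient vanishes only at $\theta_0$, where the Hessian is negative definite. Also $\mathbb E\log(1+|X|)<\infty$. Under this assumption we set $\beta=2$.

Gaussian and multivariate $t$ densities satisfy Assumption 2. The usual two-point argument shows that $r_n$ is the benchmark under either assumption (Appendix S.1).

**Proposition 1.** Let $f$ satisfy Assumption 1 or 2. There are $c,C>0$ such that every valid confidence set satisfies, for all $n$ and $0<\delta\le c$,
$$\mathbb P_f(\mathrm{Width}\ge\delta)\ge1-2\alpha-C(n\delta^{2\beta+d})^{1/2}.$$

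### 2.1 A lower bound using illumination

**Definition 1.** The number $I_\kappa(K)$ is the least $k$ for which there are unit vectors $v_1,\dots,v_k$ with the following property: for every $x\in\partial K$, some ray $\{x+tv_j:t>0\}$ meets the interior of $\kappa^{-1}K$.

It is finite by compactness. The number $I_1(K)$ is the illumination number of Boltyanski and Hadwiger; see Bezdek and Khan (2018).

For gauges with radial functions $\rho_1,\dots,\rho_k$ and for $L\ge1$, put
$$\varepsilon(L)=\max_{j\le k}\sigma\{u:\rho_j(u)\notin[L^{-1},L]\}.$$
Then $\varepsilon(L)\to0$ as $L\to\infty$. For regular gauges, $\varepsilon(L)=0$ when $L$ is large.

**Theorem 1.** Consider (2) with arbitrary univariate algorithms.

(a) Suppose $\beta\ge1$ and $k<I_\kappa(K)$. There are $c,C>0$, depending only on $(K,\kappa,\beta)$, such that for every $L\ge1$ some $f\in\mathcal F$ satisfies
$$\mathbb P_f\big(\mathrm{Width}(\widehat{\mathrm{CS}}_{n,\alpha})\ge\delta\big)\ge1-2\alpha-C\big\{n\,\varepsilon(L)\,\delta^{2\beta+d}\big\}^{1/2}\tag{3}$$
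for all $n\ge1$ and $0<\delta\le cL^{-2}$.

(b) Suppose $k\le d$. Every $f$ satisfying Assumption 2 obeys (3) for all $L\ge1$, $n\ge1$ and $0<\delta\le cL^{-2}$, with $c,C$ depending only on $f$.

(c) Suppose $k$ is arbitrary, the gauges are regular, and $0$ is not interior to the convex hull of the centroids of $S_1,\dots,S_k$. For every $f$ satisfying Assumption 2, there is $\delta>0$ such that $\mathbb P_f(\mathrm{Width}\ge\delta)\ge1-2\alpha$ for all $n$.

The reason is that a regular gauge effectively looks in only one direction. Near a concave peak, (1) is a concave function of $y^{1/d}$. By Jensen's inequality, it can rise only if $f$ rises from $\theta$ in the direction of the centroid of $S$. If no centroid direction enters the interior of the level set through $\theta$, all $k$ transformed samples are exactly unimodal about $0$. For an irregular gauge, we first modify $f$ along the exceptional rays, which costs the last term in (3). The proof is in Appendix S.2.

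**Corollary 1.** Let $\beta\ge1$ and fix $k<I_\kappa(K)$ gauges. The algorithms may vary with $n$.

(i) If the gauges are regular, there are $f\in\mathcal F$ and $\delta>0$ such that $\mathbb P_f(\mathrm{Width}\ge\delta)\ge1-2\alpha$ for all $n$.

(ii) For arbitrary gauges and every $M>0$,
$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal F}\mathbb P_f(\mathrm{Width}\ge Mr_n)\ge1-2\alpha .$$

For $k\le d$ fixed gauges, both conclusions hold at each individual density satisfying Assumption 2.

*Proof.* For (i), take $L$ with $\varepsilon(L)=0$. For (ii), put $\delta=Mr_n$ in (3), let $n\to\infty$, and then let $L\to\infty$. ∎

### 2.2 The optimal rate using regular gauges

Only the membership of $0$ matters in (2), so a test can serve as the univariate algorithm. A *pair* $(J,J')$ consists of two disjoint intervals of equal length in $(0,\infty)$, with $J$ to the left of $J'$. Let $N(\cdot)$ count observations.

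> **Algorithm 1.**
>
> **Input:** a univariate sample of size $n$, a level $\alpha$, and a finite set $\mathcal Y\subset(0,\infty)$.
>
> 1. Reject if $N(J')-N(J)>\sqrt{8n\log(4/\alpha)}$ for some pair.
> 2. For $y\in\mathcal Y$ and integers $l\ge1$ and $1\le i<i'$, let $J=y2^l(i-1,i]$ and $J'=y2^l(i'-1,i']$. Reject if one of these pairs satisfies
> $$N(J')-N(J)>\sqrt{2N(J\cup J')\log\big(8|\mathcal Y|\,l^2(i')^3/\alpha\big)}.$$
> 3. Return $\mathbb R\setminus\{0\}$ after a rejection, and $\mathbb R$ otherwise.

The algorithm has level $\alpha$. Under unimodality about $0$, every pair satisfies $P(J')\le P(J)$. Step 1 therefore rejects with probability at most $\alpha/2$, by the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990). Given $N(J\cup J')$, the difference $N(J')-N(J)$ is a sum of independent signs with non-positive mean. Hoeffding's inequality bounds the rejection probability in Step 2 by $(\alpha/8)(\sum_{l\ge1}l^{-2})^2<\alpha/2$.

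**Theorem 2.** In (2), let each $\mathcal A_j$ be Algorithm 1 at level $\alpha/k$ with $\mathcal Y=\{r_n^d\}$.

(a) For every $(K,\kappa,\beta)$ there are $k=I_\kappa(K)$ regular convex sets for which $\mathrm{Width}(\widehat{\mathrm{CS}}_{n,\alpha})=O_P(r_n)$ uniformly over $\mathcal F$.

(b) Let $S_1,\dots,S_k$ be regular and semialgebraic, and let $0$ be interior to the convex hull of their centroids. Then $\mathrm{Width}(\widehat{\mathrm{CS}}_{n,\alpha})=O_P(n^{-1/(d+4)})$ for every $f$ satisfying Assumption 2.

In (a), the sets are narrow cones pointing in the illuminating directions, slightly thickened at the origin. In (b), one can use $d+1$ unit balls whose centres form a regular simplex inscribed in $B(0,1/2)$. The proof is in Appendix S.3.

Theorems 1(c) and 2(b) give a dichotomy at smooth peaks. A finite family of regular semialgebraic gauges either permits the optimal rate or permits no shrinkage, and the centroids decide which.

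### 2.3 Near-optimal width using one irregular gauge

**Theorem 3.** Let $\ell(n)\to\infty$.

(a) For every $(K,\kappa,\beta)$ there is one gauge, independent of $n$, such that (M4) has width $O_P(\ell(n)r_n)$ uniformly over $\mathcal F$.

(b) There is one gauge, independent of $n$ and $f$, such that (M4) has width $O_P(\ell(n)n^{-1/(d+4)})$ for every $f$ satisfying Assumption 2.

In both cases the univariate algorithm is Algorithm 1, with a suitable deterministic set $\mathcal Y_n$.

The construction assigns very different radii to different groups of directions. These groups are mapped to essentially separate parts of the half-line, so one univariate sample carries several directional samples. Resolving finer spatial scales requires more widely separated radii, and the directions carrying extreme radii must have small measure. This is the source of $\ell(n)$, and Corollary 1(ii) shows that some diverging factor is unavoidable. The proof is in Appendix S.4.

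The same idea gives a converse, for one suitable $S$, to Lemma 1 of Paul and Kuchibhotla.

**Theorem 4.** There is a gauge $\pi_S$ with the following property. For every continuous density $f$ with $\mathbb E\log(1+|X|)<\infty$ and every $\theta$, the density $f$ is star-unimodal about $\theta$ if and only if $\pi_S(X-\theta)^d$ is unimodal about $0$.

The proof is in Appendix S.5.

## 3 Examples

**The Euclidean norm and Gaussian data.** Let $X\sim N(0,I_d)$ and $S=B(0,1)$. By (1), $p_\theta(r^d)$ is proportional to $e^{-r^2/2}\psi(r|\theta|)$, where
$$\psi(t)=\int e^{tu_1}\sigma(du)=\sum_{i\ge0}a_it^{2i},\qquad a_0=1,\quad a_{i+1}=\frac{a_i}{(2i+2)(d+2i)}.$$
The recursion gives $\psi'(t)\le t\psi(t)/d$ for $t\ge0$. Hence $p_\theta$ is non-increasing whenever $|\theta|\le\sqrt d$.

The Euclidean version of (M4) therefore retains each point of $B(0,\sqrt d)$ with probability at least $1-\alpha$. Its width is at least $2\sqrt d$ with probability at least $1-2\alpha$, for every $n$ and every univariate algorithm. Adding finitely many other norms cannot make it shrink, because their unit balls all have centroid $0$.

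**Peaks of known shape.** Take $\kappa=1$ and $\beta\ge1$. The illumination number is $d+1$ for smooth $K$ and $2^d$ for a cube. Thus $f\propto(1-|x|^\beta)_+$ needs exactly $d+1$ regular gauges, while $f\propto(1-\|x\|_\infty^\beta)_+$ needs exactly $2^d$. The bound $I_1(K)\le2^d$ conjectured by Hadwiger and Boltyanski is equivalent to the statement that $2^d$ regular gauges suffice for each shape $K$.

**Approximately round peaks.** Let $K=B(0,1)$. The ray from $x\in\mathbb S$ in direction $v$ meets the interior of $K/\kappa$ exactly when the angle between $v$ and $-x$ is less than $\arcsin(1/\kappa)$. So $I_\kappa(K)$ is the number of open caps of that angular radius needed to cover $\mathbb S$. For fixed $d$, this is of order $\kappa^{d-1}$. In the plane it equals
$$\big\lfloor180^\circ/\arcsin(1/\kappa)\big\rfloor+1,$$
which is $3$, $7$ and $32$ for $\kappa=1$, $2$ and $10$. In particular, no finite family of regular gauges works for all $\kappa$.

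## 4 Conclusions and Future Directions

For the peaks studied here, with $\beta\ge1$, the performance of the one-dimensional reduction is governed by an illumination number. Below that number, regular gauges can fail to shrink and no fixed gauges attain the optimal rate. At that number, convex gauges attain it. One irregular gauge comes within any prescribed diverging factor, although its rapidly growing radii make it a theoretical construction.

Several questions remain. The lower bound uses concavity, so for $\beta<1$ we prove only that $I_\kappa(K)$ gauges suffice. The upper bounds use $\beta$, and we have not studied adaptation to it. Gauges chosen from a pilot sample fall outside Theorem 1 and need a separate analysis.

# Appendix

We translate so that $\theta_0=0$, and write $\delta=|\theta|$ for a candidate point $\theta$. Constants $c,C$ may change from line to line. They depend only on $(K,\kappa,\beta)$ under Assumption 1, and only on $f$ under Assumption 2. In S.3 and S.4 they may also depend on $\alpha$ and the gauges.

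Integrating the inequalities of Assumption 1 shows that $f(0)$ lies between two positive constants. Under either assumption, there is therefore a ball $B_0=B(0,h_0)$ on which
$$c_0|x|^\beta\le f(0)-f(x)\le C_0|x|^\beta,\qquad f(x)\ge f(0)/2.\tag{E.1}$$
We take $h_0$ small enough that $B_0\subset K/\kappa$ under Assumption 1, and that $f$ is concave on $B_0$ under Assumption 2. In both cases, convexity of the level sets and (E.1) imply that $0$ is the global maximizer of $f$ and that $f$ is star-unimodal about $0$.

## S.1 Proof of Proposition 1

**Lemma S.1.** Let $H=1+2(C_0/c_0)^{1/\beta}$ and $0<\delta\le h_0/(H+1)$.

(a) For each $u\in\mathbb S$, the function $s\mapsto f(\theta+su)$ is non-increasing on $[H\delta,\infty)$.

(b) For every Borel set $A\subset\mathbb S$, there is a density $f_A$ that is non-increasing along the rays from $\theta$ with directions in $A$, equals $f$ along the other rays, and satisfies
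$$\mathrm{TV}(f_A^{\otimes n},f^{\otimes n})\le C\{n\,\sigma(A)\,\delta^{2\beta+d}\}^{1/2}.$$

*Proof.* Put $\phi(s)=f(\theta+su)$. By (E.1),
$$\phi(H\delta)\le f(0)-c_0(H-1)^\beta\delta^\beta<f(0)-C_0\delta^\beta\le\phi(0).$$
Convexity of the level sets gives $\phi(s)\ge\min\{\phi(0),\phi(s')\}$ for $0\le s\le s'$. Hence, whenever $\phi(s)<\phi(0)$, we have $\phi(s')\le\phi(s)$ for all $s'\ge s$. This proves (a). The same inequality shows that $\phi\ge\phi(H\delta)$ on $[0,H\delta]$.

For $u\in A$, replace $\phi$ on $[0,H\delta]$ by its average with respect to $d(s^d)$. The resulting function is non-increasing and has the same mass on the ray. This defines a density $f_A$.

The change is at most $C\delta^\beta$ in absolute value. It takes place on a subset of $B_0$ of volume $\omega\sigma(A)(H\delta)^d$. Therefore
$$\mathrm{KL}(f_A\|f)\le\int\frac{(f_A-f)^2}{f}\le C\sigma(A)\delta^{2\beta+d}.$$
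Additivity of the Kullback–Leibler divergence and Pinsker's inequality give (b). ∎

To prove Proposition 1, take $A=\mathbb S$. Then $f_A$ is star-unimodal about $\theta$, so a valid set misses $\theta$ under $f$ with probability at most $\alpha+C(n\delta^{2\beta+d})^{1/2}$. It misses $0$ with probability at most $\alpha$. If it contains both points, its width is at least $\delta$. ∎

## S.2 Proof of Theorem 1

For a gauge with radial function $\rho$, define
$$G=\{u:L^{-1}\le\rho(u)\le L\},\qquad b=\int_G\rho(u)^{d+1}u\,\sigma(du).$$
If $G=\mathbb S$, then $b$ is a positive multiple of the centroid of $S$.

**Lemma S.2.** Suppose $f$ is concave on $B_0$ and $0<\delta\le h_0/\{(H+1)L^2\}$. Suppose also that
$$f(\theta+tb)\le f(\theta)\quad\text{whenever }t\ge0\text{ and }\theta+tb\in B_0.\tag{E.2}$$
Then an algorithm of level $\alpha'$, applied to $\{\pi_S(X_i-\theta)^d\}_{i=1}^n$, excludes $0$ with probability at most
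$$\alpha'+C\{n\,\sigma(G^c)\,\delta^{2\beta+d}\}^{1/2}.$$

*Proof.* We claim that
$$m(r)=\int_G\rho(u)^df\big(\theta+r\rho(u)u\big)\,\sigma(du)$$
is non-increasing on $[0,\infty)$. We may assume that $W=\int_G\rho^d\,d\sigma$ is positive.

For $r\ge HL\delta$, every integrand is non-increasing by Lemma S.1(a). For $r\le HL\delta$, every argument of $f$ has norm at most $\delta+HL^2\delta\le h_0$. Thus $m$ is concave on $[0,HL\delta]$. On this interval, Jensen's inequality and (E.2) give
$$m(r)\le Wf(\theta+rb/W)\le Wf(\theta)=m(0).$$
A concave function that is maximal at its left endpoint is non-increasing. This proves the claim.

Now apply Lemma S.1(b) with $A=G^c$. Under $f_A$, the contributions of both $G$ and $G^c$ to (1) are non-increasing. The algorithm therefore excludes $0$ with probability at most $\alpha'$ under $f_A$. The total variation bound transfers this to $f$. ∎

Let $b_1,\dots,b_k$ be the vectors belonging to the $k$ gauges. It suffices to find a point $\theta$ of norm $\delta$ that satisfies (E.2) for every $b_j$. Summing the bounds of Lemma S.2 and using coverage of $0$ then gives (3).

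**Part (a).** Since $k<I_\kappa(K)$, there is $x\in\partial K$ such that none of the sets $\{x+tb_j:t\ge0\}$ meets the interior of $K/\kappa$. This is automatic when $b_j=0$. Put
$$K'=\operatorname{conv}\big(\kappa^{-1}K\cup\{x\}\big),\qquad f(z)\propto\big(1-\|z\|_{K'}^\beta\big)_+ .$$
Adding spikes to a body is a familiar way to obstruct illumination; see Naszódi (2016). Since $K/\kappa\subset K'\subset K$, we have $f\in\mathcal F$. Since $\beta\ge1$, this density is concave on $K'$, which contains $B_0$.

Fix $j$. By separation, there is a linear functional $g$ with $g\le1$ on $K/\kappa$ and $g\ge1$ on $\{x+tb_j:t\ge0\}$. Then $g(x)\ge1$, $g(b_j)\ge0$, and $g\le g(x)$ on $K'$. Consequently,
$$\|x+tb_j\|_{K'}\ge\frac{g(x+tb_j)}{g(x)}\ge1\ge\|x\|_{K'}\qquad(t\ge0).$$
By homogeneity, (E.2) holds at $\theta=\delta x/|x|$.

**Parts (b) and (c).** There is a unit vector $v$ with $v\cdot b_j\le0$ for all $j$. In (b), take $v$ orthogonal to $b_1,\dots,b_{k-1}$ and choose its sign. In (c), take $L$ so large that $G=\mathbb S$ for every gauge, and apply the separation theorem to the convex hull of the centroids.

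By the inverse function theorem, $\nabla f$ has a continuous local inverse from some ball $B(0,t_0)$ into $B_0$ that fixes $0$. The image of the segment $[0,t_0v]$ is a path from $0$ to a point of norm at least $t_0/\sup_{B_0}\|\nabla^2f\|$. So for each $0<\delta\le c$ there is $\theta$ of norm $\delta$ at which $\nabla f(\theta)$ is a positive multiple of $v$. Concavity gives
$$f(\theta+tb_j)\le f(\theta)+t\,\nabla f(\theta)\cdot b_j\le f(\theta)$$
whenever $t\ge0$ and $\theta+tb_j\in B_0$. This is (E.2). ∎

## S.3 Proof of Theorem 2

Put $h=r_n$, so that $nh^{2\beta+d}=1$.

**Step 1: near and far candidates.** Under Assumption 1, take $k=I_\kappa(K)$ and $v_1,\dots,v_k$ as in Definition 1. The function
$$x\mapsto\min_j\inf_{t>0}\kappa\|x+tv_j\|_K$$
is continuous and less than $1$ on $\partial K$. By compactness and homogeneity, there is $q\in(0,1)$ such that each $\theta\ne0$ admits $j$ and $t>0$ with
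$$\kappa\|\theta+tv_j\|_K\le q^3\|\theta\|_K.\tag{E.3}$$
Set $\Theta=K/q$ and $E=K$.

Under Assumption 2, set $\Theta=B(0,D)$ and $E=B(0,D/2)$, where $D\ge2h_0$ is chosen in Step 6.

In both cases $B_0\subset E$, and there is a constant $\Lambda\ge2$ such that
$$\delta/\Lambda\le|x-\theta|\le\Lambda\delta\qquad(x\in E,\ \theta\notin\Theta).\tag{E.4}$$
Under Assumption 1, this follows from the boundedness of $K$ and from $\|\theta-x\|_K\ge\|\theta\|_K-1\ge(1-q)\|\theta\|_K$. Under Assumption 2, we take $\Lambda=2$.

**Step 2: the signal at near candidates.** For probability measures $\mu_1,\dots,\mu_k$ on $\mathbb R^d$, put
$$m_j(s)=\int f(\theta+sz)\,\mu_j(dz).$$
Consider two hypotheses.

- **(H1)** Assumption 1 holds, each $\mu_j$ is supported in $B(0,2)$, and $\mu_j(B(v_j,\eta))\ge1-\eta$. Here $\eta\in(0,1)$ is a small constant fixed in the proof below.
- **(H2)** Assumption 2 holds, each $\mu_j$ is supported in $B(0,C_1)$, and the means $\bar b_j$ satisfy $\max_jv\cdot\bar b_j\ge c_1>0$ for all $v\in\mathbb S$.

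**Lemma S.3.** Under (H1) or (H2), every $\theta\in\Theta$ with $\delta\ge Ch$ admits an index $j$ and a pair
$$J=h^d2^l(1,2],\qquad J'=h^d2^l(i'-1,i'],$$
with $1\le l\le d\log_2(\delta/h)$ and $3\le i'\le C$, such that
$$\int_{J'}m_j(y^{1/d})\,dy-\int_Jm_j(y^{1/d})\,dy\ge c\,\delta^{\beta+d}.\tag{E.5}$$
The constants depend on the measures only through $c_1$ and $C_1$. They may depend on $D$.

*Proof.* We first find a constant $a\in(0,1)$ and, for each $\theta\in\Theta\setminus\{0\}$, an index $j$ and $t\in[a\delta,\delta/a]$ such that
$$m_j(s')-m_j(s)\ge a\delta^\beta\qquad(0\le s\le a\delta,\quad t\le s'\le t+a\delta).\tag{E.6}$$

Under (H1), take $j$ and $t$ from (E.3), and put $\nu=\|\theta\|_K\asymp\delta$. Then $t\le C\delta$. Since $\|\cdot\|_K$ is Lipschitz, there is a constant $\xi>0$ such that
$$\|x\|_K\ge q\nu\ \text{ on }B(\theta,\xi\delta),\qquad\kappa\|x\|_K\le q^2\nu\ \text{ on }B(\theta+tv_j,\xi\delta).$$
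These balls are disjoint, so $t>\xi\delta$. Since $q\nu\le1$, Assumption 1 shows that every value of $f$ on the second ball exceeds every value on the first by at least
$$f(0)(q^\beta-q^{2\beta})\nu^\beta\ge c\delta^\beta.$$

For small $a$ and $\eta$, the point $\theta+sz$ lies in the first ball whenever $|z|\le2$. The point $\theta+s'z$ lies in the second ball whenever $z\in B(v_j,\eta)$, because $|s'z-tv_j|\le2a\delta+t\eta$. For the other $z\in B(0,2)$, we have
$$f(\theta+s'z)\ge f(0)-C\delta^\beta\ge f(\theta+sz)-C\delta^\beta.$$
Thus $m_j(s')-m_j(s)\ge\{(1-\eta)c-\eta C\}\delta^\beta$, where $c$ and $C$ do not depend on $a$ or $\eta$. Fixing $\eta$ and then $a$ small enough gives (E.6).

Under (H2), we have $|\nabla f(\theta)|\ge c\delta$ on $\Theta$, because the only critical point is nondegenerate. Hence, for some $j$,
$$m_j'(0)=\nabla f(\theta)\cdot\bar b_j\ge c_2\delta.$$
Also $|m_j''|\le C$ on $[0,D]$. So $m_j'\ge c_2\delta/2$ on $[0,3\xi\delta]$ for a constant $\xi\in(0,1/3]$. Taking $t=2\xi\delta$ and $a=\min\{\xi,c_2\xi/2\}$ gives (E.6).

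Finally, for $\delta\ge2h/a$, choose $l\ge1$ such that
$$\lambda=h^d2^l\in\big((a\delta)^d/4,\ (a\delta)^d/2\big].$$
Then $J=(\lambda,2\lambda]\subset[0,(a\delta)^d]$. The interval $[t^d,(t+a\delta)^d]$ lies to the right of $J$ and has length at least $2\lambda$. It therefore contains an interval $J'=\lambda(i'-1,i']$ with $3\le i'\le C$. Integrating (E.6) gives (E.5). ∎

**Step 3: the gauges.** For a regular gauge, let $\mu_j$ be the law of $\rho_j(u)u$ when $u$ has $\sigma$-density proportional to $\rho_j^d$. By (1), the transformed observation has density $\operatorname{vol}(S_j)\,m_j(y^{1/d})$. The mean of $\mu_j$ is $(d+1)/d$ times the centroid of $S_j$. So (H2) holds in part (b).

For part (a), take
$$S_j=\operatorname{conv}\big(B(0,\epsilon)\cup B(v_j,\eta/2)\big).$$
As $\epsilon\downarrow0$, the radial function decreases to that of $\operatorname{conv}(\{0\}\cup B(v_j,\eta/2))$. In each direction, the limiting radius is either zero or gives a point of $B(v_j,\eta/2)$. By dominated convergence,
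$$\int\rho_j(u)^d\,\mathbf 1\{\rho_j(u)u\notin B(v_j,\eta)\}\,\sigma(du)\to0,$$
while $\int\rho_j^d\,d\sigma\ge(\eta/2)^d$. Thus (H1) holds for a small fixed $\epsilon$. These sets are convex, regular and semialgebraic.

**Step 4: uniform control of the counts.** Let $\mathcal V$ consist of the sets $\{x:\pi_{S_j}(x-\theta)^d\in J\}$, over all $j$, $\theta$ and intervals $J$. It is a finite union of semialgebraic families, and hence a VC class (Stengle and Yukich, 1989).

For $V\subset\mathbb R^d$, let $N(V)$ count the $X_i$ in $V$, and let $P(V)=\int_Vf$. The maximal inequality for VC classes (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1) gives, for every Borel set $B$,
$$\mathbb E\sup_{V\in\mathcal V,\,V\subset B}|N(V)-nP(V)|\le C\sqrt{nP(B)}.$$

Fix $\tau>0$; from now on, constants may depend on $\tau$. Apply this inequality to $\mathbb R^d$ and to the balls $B(0,2^ih)$, $i\ge1$. Use Markov's inequality with failure probabilities proportional to $i^{-2}$, and recall that $f$ is bounded. With probability at least $1-\tau$, all $V\in\mathcal V$ satisfy
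$$\begin{aligned}|N(V)-nP(V)|&\le C\sqrt n,\\ |N(V)-nP(V)|&\le C\log^2(t/h)\sqrt{nt^d}\quad\text{if }V\subset B(0,t),\ t\ge3h.\end{aligned}\tag{E.7}$$
We work on this event.

**Step 5: excluding near candidates.** Let $\theta\in\Theta$, with $T=\delta/h$ larger than a sufficiently large constant. Take $j$, $J$ and $J'$ from Lemma S.3. The corresponding sets in $\mathcal V$ lie in $B(0,C\delta)$. Since $n\delta^{\beta+d}=T^{\beta+d/2}\sqrt{n\delta^d}$, (E.5) and (E.7) give
$$N(J')-N(J)\ge\big(cT^{\beta+d/2}-C\log^2T\big)\sqrt{n\delta^d}.\tag{E.8}$$

As $n\delta^d\ge1$, (E.7) also gives $N(J\cup J')\le Cn\delta^d\log^2T$. Moreover, $l\le C\log T$ and $i'\le C$. The threshold in Step 2 of Algorithm 1 is therefore at most $C\log^2T\sqrt{n\delta^d}$. Hence there is a constant $M$ such that every $\theta\in\Theta$ with $\delta\ge Mh$ is excluded.

**Step 6: excluding far candidates.** Let $\theta\notin\Theta$. Use the first gauge, and choose $L$ with $L^{-1}\le\rho_1\le L$. By (E.4), the observations in $E$ are mapped into $[y_1,Qy_1]$, where
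$$y_1=\{\delta/(\Lambda L)\}^d,\qquad Q=(\Lambda L)^{2d}.$$
So $J=[y_1/2,y_1)$ receives only observations from outside $E$.

Cover $[y_1,Qy_1]$ by at most $2Q$ consecutive intervals of length $y_1/2$, starting at $y_1$. One of them, $J'$, has probability at least $c_3=P(B_0)/(2Q)$. By (E.7),
$$N(J')-N(J)\ge c_3n-C\sqrt n-\#\{i:X_i\notin E\}.$$

Under Assumption 1, the last term is zero almost surely. Under Assumption 2, $c_3$ does not depend on $D$, so we choose $D$ with $P(E^c)\le c_3/4$. The last term is then at most $c_3n/2$ with probability tending to one. For large $n$, Step 1 of Algorithm 1 thus excludes all $\theta\notin\Theta$ simultaneously.

The confidence set is therefore contained in $B(0,Mh)$ with probability at least $1-\tau-o(1)$. Under Assumption 1, all bounds are uniform over $\mathcal F$. ∎

## S.4 Proof of Theorem 3

We keep the notation of S.3. In (a), let $v_1,\dots,v_k$ be the illuminating directions used there. In (b), let them be the $d+1$ vertices of a regular simplex inscribed in $\mathbb S$.

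**The gauge.** Choose $\phi\in(0,1)$ so that the caps $\{u\in\mathbb S:|u-v_j|\le\phi\}$ are disjoint. For $m\ge1$, define the annuli
$$A_{jm}=\{u\in\mathbb S:2^{-m}\phi<|u-v_j|\le2^{1-m}\phi\}.$$
Their measure $w_m=\sigma(A_{jm})$ is positive and does not depend on $j$. Choose $m(n)\to\infty$ so slowly that $w_{m(n)}\ell(n)\to\infty$.

Let $\rho$ equal a constant $\rho_{jm}$ on $A_{jm}$, and let $\rho=1$ on the rest of the sphere, which we call $A_0$. Call $A_0$ and the annuli *cells*. Choose the constants to satisfy two conditions.

- The values on any two distinct cells differ by a factor greater than $2\Lambda^2$.
- Whenever $m(n)=m$, the value $\rho_{jm}$ differs from the value on every other cell by a factor of at least $e^{2n}$.

For each $m$, only finitely many $n$ satisfy $m(n)=m$. We can therefore enumerate the annuli and choose their values inductively, increasing fast enough. The resulting gauge does not depend on $n$.

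At sample size $n$, put $m=m(n)$ and
$$\mathcal Y_n=\{(h/\rho_{jm})^d:j\le k\}.$$
Let $\mathcal V$ now consist of the sets
$$V(\theta,A,J)=\{\theta+su:s>0,\ u\in A,\ s^d\in J\},$$
where $A$ is a cell and $J$ an interval. Treating the radii of the annuli as parameters shows that $\mathcal V$ is contained in a finite union of semialgebraic families. So (E.7) holds with probability at least $1-\tau$, with constants independent of $m$. We work on that event.

**Near candidates.** Let $\mu_j$ be uniform on $A_{jm}$. For all large $m$, these measures satisfy (H1) in case (a), and (H2) with fixed constants in case (b). Moreover,
$$P\big(V(\theta,A_{jm},J)\big)=\omega w_m\int_Jm_j(y^{1/d})\,dy.$$

For $\theta\in\Theta$ with $\delta\ge Ch$, take $j$, $J$ and $J'$ from Lemma S.3. Algorithm 1 examines the pair $(\rho_{jm}^{-d}J,\ \rho_{jm}^{-d}J')$. Observations whose direction from $\theta$ lies in $A_{jm}$ contribute exactly the counts of $V(\theta,A_{jm},J)$ and $V(\theta,A_{jm},J')$.

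Since $J\cup J'\subset[h^d,C]$, an observation from any other cell can contribute only if
$$|X_i-\theta|\ge he^{2n}\qquad\text{or}\qquad|X_i-\theta|\le Ce^{-2n}.$$
With probability tending to one, $\max_i|X_i|\le e^n$, by compact support or by the logarithmic moment. This rules out the first possibility for large $n$. Since $f$ is bounded, with probability tending to one no two observations are within $2Ce^{-2n}$ of each other. So the other cells contribute at most one observation, simultaneously for all these $\theta$.

Step 5 of S.3 now applies, with $c$ replaced by $cw_m$ in (E.8). The point $\theta$ is excluded once
$$w_mT^{\beta+d/2}\ge C\log^2T.$$
Since $d\ge2$, this holds whenever $T\ge M/w_m$, for a large constant $M$.

**Far candidates.** Let $\theta\notin\Theta$ and write $u(x)=(x-\theta)/|x-\theta|$. We first find a cell $A$ such that
$$P\{x\in B_0:u(x)\in A\}\ge c,\tag{E.9}$$
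with $c$ independent of $\theta$ and $D$.

Remove from $B_0$ the points within distance $\zeta$ of one of the $k$ lines $\theta+\mathbb Rv_j$. For a small constant $\zeta>0$, at least half the volume remains. On the remaining set, (E.4) gives
$$|u(x)-v_j|\ge\zeta/(\Lambda\delta).$$
On all of $B_0$, we have $|u(x)-u(0)|\le2h_0/\delta$. So on the remaining set, the ratio of any two values of $|u(x)-v_j|$ is at most $1+4h_0\Lambda/\zeta$. Its directions therefore meet a bounded number of cells. Since $f\ge f(0)/2$ on $B_0$, (E.9) follows.

Let $\rho_A$ be the value of $\rho$ on $A$, and put
$$y_1=\{\delta/(\Lambda\rho_A)\}^d,\qquad J=[y_1/2,y_1).$$
A point $x\in E$ with $\rho(u(x))\le\rho_A$ is mapped to a value at least $y_1$. Every other $x\in E$ has $\rho(u(x))>2\Lambda^2\rho_A$ and is mapped below $y_1/2$. So $J$ receives no observation from $E$.

The points in (E.9) are mapped into $[y_1,\Lambda^{2d}y_1]$. Hence there is an interval $J'$ of length $y_1/2$, to the right of $J$, with
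$$P\big(V(\theta,A,\rho_A^dJ')\big)\ge c_3>0,$$
where $c_3$ is independent of $\theta$ and $D$. By (E.7), $N(J')\ge c_3n-C\sqrt n$. Choosing $D$ as in Step 6 of S.3 excludes all far candidates, apart from an event whose probability tends to zero.

With probability at least $1-\tau-o(1)$, the width is therefore at most
$$2Mh/w_{m(n)}=o(\ell(n)r_n).$$
In case (a), all bounds are uniform over $\mathcal F$. ∎

## S.5 Proof of Theorem 4

Let $(u_j)_{j\ge1}$ be dense in $\mathbb S$, and let $U_j$ be the cap centred at $u_j$ with $\sigma(U_j)=4^{-j}$. The sets
$$A_j=U_j\setminus\bigcup_{i>j}U_i$$
are disjoint and satisfy $\sigma(A_j)\ge\frac23\,4^{-j}$. Put $\rho=\rho_j=\exp(8^j)$ on $A_j$, and $\rho=1$ elsewhere.

If $f$ is star-unimodal about $\theta$, then $Y=\pi_S(X-\theta)^d$ is unimodal about $0$ by (1).

Suppose that $f$ is not star-unimodal about $\theta$. By continuity, there are a nonempty open set $U\subset\mathbb S$, a pair $(J,J')$ of compact intervals, and $c>0$ such that
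$$f\big(\theta+(y')^{1/d}u\big)-f\big(\theta+y^{1/d}u\big)\ge c\qquad(u\in U,\ y\in J,\ y'\in J').$$
Infinitely many $j$ satisfy $A_j\subset U$. For each such $j$, the directions in $A_j$ contribute at least $c'4^{-j}$ to
$$\mathbb P(Y\in\rho_j^{-d}J')-\mathbb P(Y\in\rho_j^{-d}J),\tag{E.10}$$
where $c'>0$ does not depend on $j$.

Outside $A_j$, we have $|\log\rho-\log\rho_j|\ge8^j/2$. An observation with direction outside $A_j$ can thus satisfy $Y\in\rho_j^{-d}J$ only if
$$\big|\log|X-\theta|\big|\ge8^j/2-C,$$
with $C$ depending on $J$. The left side has finite expectation, because $f$ is locally bounded and has a logarithmic moment. By Markov's inequality, this event has probability $O(8^{-j})$.

Hence (E.10) is positive for some $j$. This is impossible if $Y$ is unimodal about $0$. ∎
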